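# Unlearning of fixed points does not store many biased random patterns on its natural time scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the original unlearning algorithm of Hopfield, Feinstein and Palmer, which subtracts fixed points of the network from the Hebb matrix, with strength at most one per step. The data are $p=O(N)$ independent random patterns, a positive fraction of which have activity bounded away from $0$ and $\pm1$. Simulations have suggested that the algorithm stores such data. We prove that, with probability tending to one as $p\to\infty$, however slowly, each of these biased patterns stays at distance of order $N$ from every fixed point. This holds for every choice of the unlearned fixed points while the total unlearning strength is $O(p)$. For random sequential relaxation from random states it holds up to a total strength equal to a small multiple of $N\sqrt p$.

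## 1 INTRODUCTION

Unlearning is one of the oldest proposals for improving an associative memory without access to the stored data (Crick & Mitchison, 1983, Hopfield et al, 1983). Much of its appeal comes from correlated data. The plain Hebb rule stores only a bounded number of patterns with a fixed bias (Amit et al, 1987). Simulations indicated that unlearning repairs this defect, even when the activities of the patterns differ (van Hemmen et al, 1990, van Hemmen & Klemmer, 1992). We show that this conclusion does not extend to large pattern sets.

The algorithm starts from the Hebb matrix of the patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$,

$$J^{(0)}_{ij}=N^{-1}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad i\ne j .$$

At step $n$ the network relaxes at zero temperature from a random state to a fixed point $S^{(n)}$, called a *dream*. Thus $S_i^{(n)}(J^{(n)}S^{(n)})_i\ge0$ for all $i$. The weights are then changed to

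$$J^{(n+1)}_{ij}=J^{(n)}_{ij}-\varepsilon_nN^{-1}S_i^{(n)}S_j^{(n)},\qquad i\neq j, \tag{1}$$

and the diagonal is kept at zero. We assume $0<\varepsilon_n\le1$ and write $t_n=\sum_{k<n}\varepsilon_k$ for the total strength. In simulations the best stopping point has $t_n$ of order $p$ (van Hemmen et al, 1990, Benedetti et al, 2022). This is the natural time scale of the title.

The law of the dreams is unknown, so analytical work has turned to substitutes for (1). Plakhov & Semenov (1994) unlearn the local fields of unrelaxed random states. For small strength they prove convergence to the projector on the span of the patterns, which makes arbitrary patterns fixed points. Semenov & Shuvalova (1996) study the failure of that rule at large strength, where a negative eigenvalue destroys the memory. Other substitutes use thermal samples (Nokura, 1996, Takeuchi et al, 2026), explicit kernels (Fachechi et al, 2019) or eigenvectors (Benedetti et al, 2023). Serricchio et al (2024) remark that dreaming procedures have difficulty with correlated examples; they and Doi et al (2026) use rules which present the patterns again. We know of no earlier theorem on the retrieval properties of (1) itself for a growing number of patterns.

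We take the $\xi_i^\mu$ independent, with mean $a_\mu\in[-1,1]$. For a fixed constant $L\ge4$ we assume

$$p\le LN,\qquad \sum_{\mu=1}^p a_\mu^2(1-a_\mu^2)\ge p/L. \tag{2}$$

Put $A=\sum_\mu a_\mu^2$, and call $m(S)=N^{-1}\sum_iS_i$ the *activity* of $S$. By a change of signs, the model also covers noisy copies of any one prototype. "With high probability" means with probability tending to one as $p\to\infty$, uniformly in $N$, the $a_\mu$ and the strengths, subject to (2).

Under these assumptions the following hold with high probability.

I. While $t_n\le Lp$, no pattern with activity bounded away from $0$ and $\pm1$ is retrieved with a vanishing fraction of errors, whichever fixed points are unlearned.

II. In the same range, the fixed points at any one step have asymptotically at most one nonzero value of $|m|$.

III. With random sequential relaxation and constant strength, I and II extend to $t_n\le\delta N\sqrt p$ for some $\delta>0$. In this range, fixed points of intermediate activity can occur only in a window of length $O(\sqrt p)$ near $t_n=A$.

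The reason is as follows. The bias adds two terms to the Hebb matrix: a uniform coupling of norm $A$, and a cross term of norm about $\sqrt p$ which acts as a random field on the neurons. Unlearning can remove the first. We show that fixed points cannot remove the second from the neurons where it is largest, except by making all states of nonzero activity unstable.

## 2 RETRIEVAL PROPERTIES FOR ARBITRARY DREAMS

Call $S\in\{\pm1\}^N$ *quasi-stable* at step $n$ if $S_i(J^{(n)}S)_i\ge-L$ for all $i$. This includes all fixed points, also in the presence of bounded thresholds or self-interactions. A run of (1) is *admissible* if every dream is quasi-stable at its own step. Dreams and strengths may otherwise be chosen in any way, even with knowledge of the patterns.

**Theorem 1.** *Assume (2) and fix $0<\eta<1/2$. There is $\delta=\delta(L,\eta)>0$ such that, with high probability, the following hold for every admissible run and every step $n$ with $t_n\le Lp$.*

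*(a) Every quasi-stable state differs in at least $\delta N$ neurons from every pattern with $\eta\le|a_\mu|\le1-\eta$.*

*(b) If $S,S'$ are quasi-stable and $|m(S)|,|m(S')|\ge\eta$, then $\big||m(S)|-|m(S')|\big|<\eta$.*

The proof is deterministic once a few properties of the patterns are fixed. We begin with notation and these properties.

For vectors put $\langle x,y\rangle=N^{-1}\sum x_iy_i$, $\|x\|^2=\langle x,x\rangle$, $\|x\|_1=N^{-1}\sum|x_i|$ and $x\otimes y=N^{-1}xy^T$. Let $\mathbf 1$ be the all-ones vector, $m(x)=\langle x,\mathbf 1\rangle$, $\Pi x=x-m(x)\mathbf 1$ and $Q=[-1,1]^N$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\sigma=\sqrt p$. The letter $C$ denotes constants, at least one, depending only on $L$, and $p$ is always large in terms of the fixed parameters.

Let $f_k=\pm S^{(k)}$, with the sign chosen so that $m_k=m(f_k)\ge0$, and let $g_k=\Pi f_k$. We restore the diagonal by setting

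$$K_n=\sum_\mu\xi^\mu\otimes\xi^\mu-\sum_{k<n}\varepsilon_kf_k\otimes f_k,\qquad J^{(n)}=K_n+\frac{t_n-p}{N}\,I. \tag{3}$$

With $\zeta^\mu=\xi^\mu-a_\mu\mathbf 1$, $u=\sum_\mu a_\mu\zeta^\mu$ and $B=\sum_\mu\zeta^\mu\otimes\zeta^\mu$, we have

$$K_0=A\,\mathbf 1\otimes\mathbf 1+u\otimes\mathbf 1+\mathbf 1\otimes u+B .$$

There is a constant $b=b(L)\ge2(L+L^2)$ for which the following hold with high probability.

(P1) $\|B\|\le b$, $\;N^{-1}\sum_i u_i^4\le b\sigma^4$, and $|m(\xi^\mu)-a_\mu|\le\eta/4$ for all $\mu$.

(P2) For a fixed $X>0$, the set $T=\{i:u_i\ge X\sigma\}$ has at least $qN$ elements, where $q=q(L,\eta,X)>0$. Every pattern with $|a_\mu|\le1-\eta$ takes each sign at least $qN$ times on $T$.

Indeed, an $N\times p$ matrix with independent centred entries bounded by $2$ has norm $O(\sqrt N+\sqrt p)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). This bounds $\|B\|$. The $u_i$ are independent with $\mathbb Eu_i^8\le C\sigma^8$, so the rest of (P1) follows from the inequalities of Chebyshev and Hoeffding.

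For (P2), note that $u_i-a_\mu\zeta_i^\mu$ is independent of $\xi_i^\mu$ and has variance at least $p/L-1$. By the Berry–Esseen theorem it exceeds $X\sigma+2$ with probability at least some $q_0(L,X)>0$. Each sign of $\xi_i^\mu$ has probability at least $\eta/2$. Hoeffding's inequality and a union bound over $p\le LN$ patterns give (P2) with $q=q_0\eta/4$.

For the rest of this section we assume (P1), admissibility and $t_n\le Lp$. By (3), a quasi-stable $S$ with field $h=K_nS$ satisfies

$$S_ih_i\ge|h_i|-b\quad\text{for all }i,\qquad\text{hence}\qquad\|h\|_1\le\langle h,S\rangle+b. \tag{4}$$

Let $\lambda_n$ be the largest eigenvalue of $K_n$, and put

$$c_n=\langle K_n\mathbf 1,\mathbf 1\rangle,\qquad E_n=\max_{x\in Q}\langle K_nx,x\rangle,\qquad e_n=\langle K_nf_n,f_n\rangle .$$

The forms $K_n$ decrease with $n$, and the form $K_0$ equals $B$ on $\mathbf 1^\perp$. So *the second largest eigenvalue of $K_n$ is at most $b$*. This lets us use the classical reverse Cauchy–Schwarz inequality. If a symmetric matrix $M$ has at most one positive eigenvalue and $\langle Mx,x\rangle>0$, then

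$$\langle Mx,z\rangle^2\ge\langle Mx,x\rangle\langle Mz,z\rangle\quad\text{for all }z. \tag{5}$$

Otherwise $M$ would be positive definite on a plane.

**Lemma 1.** *With $R_i=|u_i|+C\sigma$ and $V_n=K_n-c_n\mathbf 1\otimes\mathbf 1$,*

$$|(\Pi K_nx)_i|\le R_i\|x\|\ \text{ for all }x,i,\qquad\|V_n\|_F\le C\sigma,\qquad c_n\ge-C\sigma .$$

*In particular, all eigenvalues of $K_n$ are at least $-C\sigma$, and $c_n\le\lambda_n\le c_n+C\sigma$.*

*Proof.* Define vectors $v_i$ by $(\Pi K_nx)_i=\langle v_i,x\rangle$, and let $H=N^{-1}\sum_i\|v_i\|^2=\|\Pi K_n\|_F^2$. By Cauchy–Schwarz, $|(Bx)_i|\le2\sigma\langle Bx,x\rangle^{1/2}$. Since $\Pi K_0x=m(x)\Pi u+\Pi Bx$, it follows that

$$|(\Pi K_0x)_i-m(x)u_i|\le C\sigma\|x\|. \tag{6}$$

So initially $\|v_i\|\le|u_i|+C\sigma$ and $H\le C\sigma^2$.

Consider one step, dropping its index, and put $h=Kf$ and $y=m(h)$. The vector $v_i$ becomes $v_i-\varepsilon g_if$, so $\|v_i\|^2$ changes by

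$$-2\varepsilon g_i(h_i-y)+\varepsilon^2g_i^2 .$$

Averaging over $i$ shows that $H$ increases by at most $-2\varepsilon\langle g,h\rangle+\varepsilon$. By (4),

$$g_ih_i\ge-b,\qquad g_iy\le\|h\|_1-m(f)y\le\langle g,h\rangle+b .$$

Hence $\|v_i\|^2+H$ increases by at most $(4b+5)\varepsilon$. Summing over the steps gives the first bound and $H\le C\sigma^2$. The second bound follows from $V_n=\Pi K_n+(I-\Pi)K_n\Pi$.

Finally, $c_0\ge0$, and $c_k$ falls by at most one per step. If it becomes negative, then $\|K_k\|_F\le C\sigma$ at the first such step. Each later step changes $\|K_k\|_F^2$ by $-2\varepsilon_ke_k+\varepsilon_k^2\le(2b+1)\varepsilon_k$, as in the usual perceptron estimate. So $|c_n|\le\|K_n\|_F\le C\sigma$ from then on. ∎

Call a quasi-stable state $S$ *shallow* if $\langle K_nS,S\rangle<2b$, and *deep* otherwise. By (4), a shallow state has $\|K_nS\|_1\le3b$.

**Lemma 2.** *There is $\Lambda=\Lambda(L)\ge4$ such that:*

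*(i) Every deep state has $\langle K_nS,S\rangle\ge E_n/9$.*

*(ii) If $\lambda_n>\Lambda\sigma$, then $c_n\ge\lambda_n/2$, and every deep state has $|m(S)|\ge1/4$ and $1-|m(S)|\le C\sigma^2/c_n^2$.*

*(iii) If $0<\lambda_n\le\Lambda\sigma$, then $E_n/\sigma\ge C^{-1}(\lambda_n/\sigma)^6$.*

*(iv) If $e_n\ge2(b+1)$, then $\lambda_n-\lambda_{n+1}\ge\varepsilon_ne_n/(2\lambda_n)$.*

*Proof.* (i) Let $e=\langle K_nS,S\rangle$ and $M=K_n-bI$. Then $\langle MS,S\rangle\ge e/2$. For $z\in Q$, (4) gives $|\langle MS,z\rangle|\le e+2b\le2e$. By (5), $\langle Mz,z\rangle\le8e$, so $E_n\le8e+b\le9e$.

(ii) For large $\Lambda$, Lemma 1 gives $c_n\ge\lambda_n/2$. By (i),

$$c_n/9\le\langle K_nS,S\rangle\le c_nm(S)^2+C\sigma,$$

so $|m(S)|\ge1/4$ for large $\Lambda$. Suppose $m(S)>0$. If $S_i=-1$, then $(K_nS)_i\le b/2$ by (4), and so $(V_nS)_i\le-c_n/8$. Since $\|V_nS\|\le C\sigma$, the fraction of such $i$ is at most $C\sigma^2/c_n^2$.

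(iii) Let $\phi$ be a top eigenvector with $\|\phi\|=1$, and put $\ell=\lambda_n/\sigma$. Lemma 1 gives $|\phi_i|\le1+R_i/\lambda_n$, so $N^{-1}\sum\phi_i^4\le C\ell^{-4}$. Write $\phi=\phi'+\phi''$, where $\phi''$ keeps the coordinates with $|\phi_i|>Y$. Then $\|\phi''\|^2\le C\ell^{-4}Y^{-2}$, and

$$\langle K_n\phi',\phi'\rangle=\lambda_n-2\lambda_n\|\phi''\|^2+\langle K_n\phi'',\phi''\rangle\ge\lambda_n-C\sigma\|\phi''\|^2 .$$

This is at least $\lambda_n/2$ when $Y^2$ is a large constant times $\ell^{-5}$. As $\phi'/Y\in Q$, we get $E_n\ge\lambda_n/(2Y^2)$.

(iv) Let $\phi$ now be a unit top eigenvector of $K_{n+1}$. Then

$$e_n-1\le\langle K_{n+1}f_n,f_n\rangle\le\lambda_n\langle f_n,\phi\rangle^2+b,$$

so $\langle f_n,\phi\rangle^2\ge e_n/(2\lambda_n)$. Also $\lambda_n\ge\langle K_n\phi,\phi\rangle=\lambda_{n+1}+\varepsilon_n\langle f_n,\phi\rangle^2$. ∎

The next statement is the main step. It says that the large values of the random field $u$ survive unlearning.

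**Proposition.** *There is $C_*\ge1$, depending only on $L$, with the following property. Let $0<\omega\le1$ and $p\ge p_0(L,\omega)$. If $x\in Q$, $m(x)\ge0$ and $\langle K_nx,x\rangle\ge-\omega\sigma$, then*

$$(K_nx)_i\ge m(x)u_i-C_*\sigma$$

*for all but at most $C_*\omega N$ indices $i$.*

*Proof.* Put $\rho=\omega\sigma$, $r_k=\langle f_k,x\rangle$ and $\psi_k=\langle K_kx,x\rangle$. Then

$$\psi_k-\psi_{k+1}=\varepsilon_kr_k^2,\qquad\Pi K_nx=\Pi K_0x-\sum_{k<n}\varepsilon_kr_kg_k. \tag{7}$$

We split the steps $k<n$ into four classes. The first two contribute a vector of small norm to the last sum. The other two contribute at most $C\sigma$ to each coordinate.

*Class 1: $\psi_k<3\rho$.* These steps form a final segment, and $\psi_n\ge-\rho$. So $\sum\varepsilon_kr_k^2\le4\rho$ over this class.

*Class 2: $\psi_k\ge3\rho$ and $f_k$ is shallow.* The steps with $\psi_k\ge3\rho$ form an initial segment $k<n'$, which we may assume nonempty. For $k\le n'$ we have $\lambda_k\ge\psi_k\ge2\rho$, while the other eigenvalues are at most $b\le\rho/2$. So $G_k=(\rho I-K_k)^{-1}$ has norm at most $2/\rho$. By the Sherman–Morrison formula,

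$$G_{k+1}=G_k-\frac{\varepsilon_k}{1+\varepsilon_k\langle G_kf_k,f_k\rangle}\,G_kf_k\otimes G_kf_k .$$

This update has the form of the rule of Plakhov & Semenov (1994). The use of a resolvent to track rank-one updates is familiar from Batson et al (2012). The denominator lies in $[1/2,3/2]$, so telescoping gives

$$\sum_{k<n'}\varepsilon_k\langle G_kf_k,x\rangle^2\le6/\rho. \tag{8}$$

For a step of class 2, let $h=K_kf_k$. Then

$$r_k=\rho\langle G_kf_k,x\rangle-\langle h,G_kx\rangle .$$

We have $\rho G_kx=x+K_kG_kx$ and $\|K_kG_k\|\le3$. Lemma 1 therefore gives

$$|(G_kx)_i|\le(4+2R_i/\rho)/\rho\le6R_i/\rho^2 .$$

Since $f_k$ is shallow, $\|h\|_1\le3b$ and $|h_i|\le3b+R_i\le2R_i$. By Hölder's inequality,

$$N^{-1}\sum_i|h_i|R_i\le\|h\|_1^{2/3}\Big(2N^{-1}\sum_iR_i^4\Big)^{1/3}\le C\sigma^{4/3}.$$

Thus $|\langle h,G_kx\rangle|\le C\sigma^{4/3}\rho^{-2}$. Using (8) and $t_n\le L\sigma^2$, we obtain over class 2

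$$\sum\varepsilon_kr_k^2\le12\rho+C\omega^{-4}\sigma^{2/3}\le13\rho .$$

Let $w$ be the sum of $\varepsilon_kr_kg_k$ over classes 1 and 2. The matrix $\sum_{k<n}\varepsilon_kg_k\otimes g_k=\Pi(K_0-K_n)\Pi$ has norm at most $C\sigma$. By Cauchy–Schwarz,

$$\|w\|^2\le C\sigma\cdot17\rho\le C\omega\sigma^2. \tag{9}$$

*Class 3: $\psi_k\ge3\rho$, $f_k$ is deep and $\lambda_k\le\Lambda\sigma$.* Put $s_k=\psi_k/\sigma$, so that $0<s_{k+1}\le s_k\le\Lambda$. We use

$$2|r_k|\le r_k^2s_k^{-5/6}+s_k^{5/6}.$$

For the first term, (7) gives

$$\sum\varepsilon_kr_k^2s_k^{-5/6}=\sigma\sum(s_k-s_{k+1})s_k^{-5/6}\le\sigma\int_0^\Lambda s^{-5/6}\,ds\le C\sigma .$$

For the second, note that $e_k\ge E_k/9\ge\rho/3\ge2(b+1)$. Parts (iii), (i) and (iv) of Lemma 2 give

$$\varepsilon_ks_k^{5/6}\le\varepsilon_k(E_k/\sigma)^{5/6}\le C\varepsilon_kE_k/\lambda_k\le C(\lambda_k-\lambda_{k+1}).$$

The intervals $(\lambda_{k+1},\lambda_k)$ are disjoint and lie in $(0,\Lambda\sigma)$. Hence $\sum\varepsilon_k|r_k|\le C\sigma$ over class 3. As $|(g_k)_i|\le2$, this class contributes at most $C\sigma$ to each coordinate.

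*Class 4: $\psi_k\ge3\rho$, $f_k$ is deep and $\lambda_k>\Lambda\sigma$.* We claim that

$$r_k(g_k)_i\le2(1-m_k).$$

If $r_k\ge0$, this follows from $r_k\le1$ and $(g_k)_i\le1-m_k$. If $r_k<0$, it follows from $|(g_k)_i|\le2$ and $r_k=m(x)-\langle\mathbf 1-f_k,x\rangle\ge-(1-m_k)$.

By Lemma 2(ii), $c_k-c_{k+1}=\varepsilon_km_k^2\ge\varepsilon_k/16$ and $c_{k+1}\ge\sigma$. Therefore, over class 4,

$$\sum\varepsilon_k(1-m_k)\le C\sigma^2\sum\frac{c_k-c_{k+1}}{c_k^2}\le C\sigma^2\int_\sigma^\infty\frac{dc}{c^2}=C\sigma .$$

Combining the four classes with (6) and (7), we get $(\Pi K_nx)_i\ge m(x)u_i-C\sigma-w_i$ for all $i$. Moreover, $m(K_nx)=c_nm(x)+m(V_nx)\ge-C\sigma$. By (9), $w_i\le\sigma$ for all but $C\omega N$ indices. None of the constants depends on $\omega$, so the statement follows. ∎

*Proof of Theorem 1.* Take $X=2(C_*+1)/\eta$, assume (P2) for this $X$, and set $\omega=q/(2C_*)$. The Proposition gives the following.

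(∗) If $x\in Q$, $m(x)\ge\eta/2$ and $\langle K_nx,x\rangle\ge-\omega\sigma$, then $(K_nx)_i\ge\sigma$ for all but $qN/2$ indices in $T$. In particular, $\|K_nx\|\ge\|K_nx\|_1\ge q\sigma/2$.

(a) A quasi-stable $S$ has $\langle K_nS,S\rangle\ge-b\ge-\omega\sigma$. If $m(S)\ge\eta/2$, then (∗) and (4) force $S_i=1$ on all but $qN/2$ sites of $T$. By (P2), $S$ differs from the pattern in at least $qN/2$ sites. The case $m(S)\le-\eta/2$ is symmetric. If $|m(S)|<\eta/2$, the activities of $S$ and of the pattern differ by at least $\eta/4$, so the distance is at least $\eta N/8$.

(b) By (∗) and (4), a quasi-stable state with $|m(S)|\ge\eta$ has $\langle K_nS,S\rangle\ge q\sigma/3$, so it is deep. By Lemma 2(ii) there is $\Lambda'=\Lambda'(L,\eta)\ge\Lambda$ such that, for quasi-stable $S$,

$$\lambda_n>\Lambda'\sigma\ \text{ and }\ |m(S)|\ge\eta\quad\Longrightarrow\quad|m(S)|>1-\eta. \tag{10}$$

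It remains to treat $\lambda_n\le\Lambda'\sigma$. Here the implied constants may depend on $\eta$. The matrix $M=K_n-bI$ has norm $O(\sigma)$. Put

$$\alpha=\langle MS,S\rangle,\qquad\alpha'=\langle MS',S'\rangle,\qquad\beta=\langle MS,S'\rangle .$$

Exchanging the states and changing a sign if necessary, assume $\alpha\le\alpha'$ and $\beta\ge0$. We have $\alpha\ge q\sigma/4$. By (4), $\beta\le\alpha+3b$, and by (5), $\beta^2\ge\alpha\alpha'$. So $\alpha,\alpha',\beta$ differ by $O(1)$. For $x=(S-S')/2\in Q$ this gives $\langle Mx,x\rangle=O(1)$ and $\langle MS,x\rangle=O(1)$.

By (5), the matrix $M'=\alpha^{-1}MS\otimes MS-M$ is positive semidefinite. Its norm is $O(\sigma)$, so

$$\|M'x\|^2\le\|M'\|\,\langle M'x,x\rangle=O(\sigma).$$

Since $Mx=\alpha^{-1}\langle MS,x\rangle MS-M'x$, we obtain $\|K_nx\|=O(\sqrt\sigma)$. Also $\langle K_nx,x\rangle=O(1)$. Applying (∗) to $\pm x$ shows that $|m(x)|<\eta/2$, which proves (b). ∎

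Part (b) gives explicit error bounds. Suppose that each $a_\mu$ equals $a$ or $a'$, where $0<a<a'<1$. Then at every step covered by the theorem, all patterns of at least one of the two classes differ from every fixed point in a fraction of neurons at least

$$\min\{a/2,\ (a'-a)/4\}-\eta .$$

Otherwise (P1) would yield two fixed points with activities above $\eta$ and more than $\eta$ apart.

## 3 PROBABLE COURSE OF UNLEARNING WITH RANDOM DREAMS

We now generate each dream in the standard way. The initial state is uniform on $\{\pm1\}^N$. Neurons chosen independently and uniformly are aligned with their local fields, keeping their value in case of a tie, until a fixed point is reached. We call the result a *random dream*.

**Theorem 2.** *Assume (2) and fix $0<\eta<1/2$. Run (1) with random dreams and a constant strength $\varepsilon\in(0,1]$, which may depend on $N$ and $p$. There is $\delta=\delta(L,\eta)>0$ such that, with high probability, (a) and (b) of Theorem 1 hold at all steps with $t_n\le\delta N\sqrt p$. Moreover, there are steps $n_1\le n_2$ with*

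$$|t_{n_1}-A|\le\eta p,\qquad t_{n_2}-t_{n_1}\le\sqrt p/\delta,$$

*for which:*

*(c) If $n<n_1$, every fixed point has $|m(S)|<\eta$ or $|m(S)|>1-\eta$.*

*(d) If $n\ge n_2$ and $t_n\le\delta N\sqrt p$, every state with $|m(S)|\ge\eta$ has $S^TJ^{(n)}S\le-\delta N\sqrt p$, and so is not a fixed point.*

To prove this we must show that random dreams are not almost always shallow.

**Lemma 3.** *Fix $0<\kappa\le1$ and let $\gamma=\kappa/100$. Let $J$ be symmetric with zero diagonal, with $\|J\|_F\le1$ and second largest eigenvalue at most $\gamma/2$. Suppose that $\langle J\theta,\theta\rangle\ge\kappa$ for some $\theta\in Q$. For $N\ge N_0(\kappa)$, a random dream satisfies $\langle JS,S\rangle\ge\gamma/2$ with probability at least some $\pi(\kappa)>0$. If $\theta=\mathbf 1$, this probability tends to one as $N\to\infty$ and $\|J\Pi\|_F\to0$.*

*Proof.* Update each neuron at rate one in continuous time $\tau$. This does not change the law of the dream. Let $S_i^*(\tau)$ be the value that neuron $i$ would take if updated at time $\tau$. Then

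$$S(\tau)=S(0)+\int_0^\tau(S^*-S)\,d\tau'+W(\tau),$$

where the $W_i$ are orthogonal martingales with $\mathbb EW_i(\tau)^2\le4\tau$. Hence $\mathbb E\|JW(\tau)\|^2\le4\tau/N$.

For $\tau_0\in(0,1)$, to be chosen below, put

$$U=\tau_0+2\tau,\qquad D=\tau_0\theta+\int_0^\tau(S^*-S)\,d\tau',\qquad Z=S-D .$$

Then $|D_i|\le U$ and $Z=S(0)-\tau_0\theta+W$. We first show that the conclusion holds on the event

$$\|J(S(0)-\tau_0\theta)\|\le\gamma\tau_0/16,\qquad\|JW(\tau)\|\le\gamma U/16\ \text{ for all }\tau. \tag{11}$$

On this event $\|JZ\|\le\gamma U/8$. Let $F=\langle JD,D\rangle$, and consider times with $U\le1$. Since $\langle JS,S^*\rangle=\|JS\|_1$,

$$\langle JD,S^*\rangle\ge\|JD\|_1-2\|JZ\|,\qquad\langle JD,S\rangle\le F+\|JZ\| .$$

Thus the one-sided derivatives of $F$ satisfy $\dot F\ge2\|JD\|_1-2F-\gamma U$.

Initially $F>\gamma U^2$. Suppose that $F=\gamma U^2$ for the first time while $U\le1$. Apply (5) to $J-(\gamma/2)I$ and the vectors $D,\theta$. This gives

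$$\|JD\|_1\ge|\langle JD,\theta\rangle|\ge\tfrac12U(\sqrt{\gamma\kappa}-\gamma)=\tfrac92\gamma U .$$

So $\dot F\ge6\gamma U$ at that time, whereas $\gamma U^2$ has derivative $4\gamma U$. This is impossible at a first crossing. Therefore, when $U=1$,

$$\langle JS,S\rangle=F+\langle JZ,S+D\rangle\ge\gamma-\gamma/4 .$$

Further relaxation cannot decrease $\langle JS,S\rangle$.

It remains to estimate the probability of (11). Condition on $S(0)$ and apply Doob's inequality on each interval $2^j\tau_0\le U\le2^{j+1}\tau_0$. Summing over $j$, the second condition fails with probability at most $2048/(\gamma^2N\tau_0)$.

For the first assertion take $\tau_0=32/(\gamma\sqrt N)$. If the initial spins were independent with means $\tau_0\theta_i$, we would have $\mathbb E\|J(S(0)-\tau_0\theta)\|^2\le1/N$. Then (11) would have probability at least $1/2$ for large $N$. The density of that initial law with respect to the uniform one has second moment at most $e^{N\tau_0^2}$. By Cauchy–Schwarz, the true probability of (11) is at least $\frac14e^{-1024/\gamma^2}$.

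For the second assertion take $\tau_0=|m(S(0))|$ and $\theta=\pm\mathbf 1$, with the sign of $m(S(0))$. Then $S(0)-\tau_0\theta=\Pi S(0)$, and $\mathbb E\|J\Pi S(0)\|^2=\|J\Pi\|_F^2/N$. Since $\sqrt N\tau_0$ converges in law to the modulus of a standard Gaussian variable, the probability of (11) tends to one. ∎

*Proof of Theorem 2.* Fix patterns satisfying (P1) and (P2), with $q,\omega,\Lambda'$ as above. We claim that there is $\delta_1\in(0,\omega]$ such that, whenever $t_n\le Lp$ and $\lambda_n\le\delta_1\sigma$,

$$\langle K_nS,S\rangle<-\delta_1\sigma\quad\text{for all states with }|m(S)|\ge\eta/2. \tag{12}$$

Indeed, $M=\delta_1\sigma I-K_n$ is positive semidefinite with norm at most $C\sigma$. A state violating (12) would have $\|MS\|^2\le C\sigma\cdot2\delta_1\sigma$, and so $\|K_nS\|\le C\sqrt{\delta_1}\,\sigma$. For small $\delta_1$ this contradicts (∗).

Let $n_0\le n_1\le n_2$ be the first steps at which $\lambda_n$ is at most $p^{3/4}$, $\Lambda'\sigma$ and $\delta_1\sigma$ respectively. Consider a step $n<n_2$ with $t_n\le Lp$. By Lemmas 1 and 2 there is $C'=C'(L,\eta)\ge2$ with

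$$\|J^{(n)}\|_F\le\|K_n\|_F\le C'\lambda_n,\qquad E_n\ge\lambda_n/C' .$$

Also $\|J^{(n)}-K_n\|\le L^2$. So Lemma 3 applies to $J^{(n)}/(C'\lambda_n)$ with $\kappa=1/(2C'^2)$. Conditionally on the past, with probability at least $\pi(\kappa)$ the dream has $e_n\ge\gamma\lambda_n/4$. By Lemma 2(iv), such a dream lowers $\lambda_n$ by at least $\gamma\varepsilon/8$.

For $n<n_0$ more is true. We may take $\theta=\mathbf 1$, since $c_n\ge\lambda_n/2$. Moreover,

$$\|J^{(n)}\Pi\|_F\le\|V_n\|_F+|t_n-p|/\sqrt N\le C\sigma=o(\lambda_n).$$

So the dream is deep with conditional probability $1-o(1)$. By Lemma 2(ii) it then lowers $c_n$ by $\varepsilon(1-o(1))$. Every dream lowers $c_n$ by an amount in $[0,\varepsilon]$. By Markov's inequality, with high probability the shallow dreams with $n<n_0$ and $t_n\le2p$ have total strength $o(p)$. Now $c_0=A+O(\sigma)$, while $c_n>0$ for $n<n_0$ and $c_{n_0}\le p^{3/4}$. Hence $t_{n_0}=A+o(p)$ with high probability.

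From $n_0$ until $n_2$, each step lowers $\lambda_n$ by at least $\gamma\varepsilon/8$ with conditional probability at least $\pi(\kappa)$, and no step raises it. Comparison with a binomial variable gives, with high probability,

$$t_{n_2}-t_{n_0}=O(p^{3/4}),\qquad t_{n_2}-t_{n_1}=O(\sigma).$$

Since $A\le p$, all these steps have $t_n\le2p$, within the range where the estimates were derived. This proves the bounds on $t_{n_1}$ and $t_{n_2}$. Statement (c) is (10).

For $n\ge n_2$ and $|m(S)|\ge\eta/2$, monotonicity of $K_n$ together with (3) and (12) gives

$$\langle J^{(n)}S,S\rangle\le\langle K_{n_2}S,S\rangle+t_n/N\le-\delta_1\sigma/2,$$

as long as $t_n\le\delta_1N\sigma/2$. This proves (d). A quasi-stable state has $\langle J^{(n)}S,S\rangle\ge-L$, so at these steps it has $|m(S)|<\eta/2$. Statements (a) and (b) follow at once. For $n<n_2$ they are given by Theorem 1. ∎

At the steps covered by Theorem 2 and outside the window $[n_1,n_2)$, every fixed point differs from $\xi^\mu$ in a fraction of neurons at least

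$$\tfrac12\min\{|a_\mu|,\,1-|a_\mu|\}-\eta .$$

For $|a_\mu|\ge1/2$ this is, up to a term of order $\eta$, the error made by the better of the two constant states.

Statement (d) shows that after the window $J^{(n)}$ has an eigenvalue at most $-\delta\sqrt p$. This parallels the breakdown found by Semenov & Shuvalova (1996) for the convergent rule, and we have excluded fixed points as they did, by the sign of the quadratic form. Their breakdown is avoided by taking $\varepsilon$ small. The present one occurs for every $\varepsilon\le1$.

## 4 CONCLUSION

For random patterns with a fixed bias $0<|a|<1$ and $p=O(N)$, the number of patterns that the original unlearning algorithm can store with a vanishing fraction of errors is bounded independently of $N$. This holds for arbitrary fixed-point dreams up to total strength $O(p)$, and for random dreams of constant strength up to $\delta N\sqrt p$. The convergent rule of Plakhov and Semenov makes the same patterns fixed points, so on such data it is not a faithful model of the original algorithm.

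The results are asymptotic and our constants $\delta$ are small, so they do not contradict simulations on networks of moderate size. We have proved nothing about unbiased patterns, about data with several prototypes, or about total strengths beyond $\delta N\sqrt p$.

### References

Amit, D.J., Gutfreund, H. & Sompolinsky, H. (1987) Information storage in neural networks with low levels of activity. *Phys. Rev. A* **35**:2293-2303.

Batson, J., Spielman, D.A. & Srivastava, N. (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**:1704-1721.

Benedetti, M., Ventura, E., Marinari, E., Ruocco, G. & Zamponi, F. (2022) Supervised perceptron learning vs unsupervised Hebbian unlearning: approaching optimal memory retrieval in Hopfield-like networks. *J. Chem. Phys.* **156**:104107.

Benedetti, M., Carillo, L., Marinari, E. & Mézard, M. (2023) Eigenvector dreaming. arXiv:2308.13445.

Crick, F. & Mitchison, G. (1983) The function of dream sleep. *Nature* **304**:111-114.

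Doi, M., Ohzeki, M. & Ricci-Tersenghi, F. (2026) Daydreaming algorithm for biased patterns. arXiv:2604.19258.

Fachechi, A., Agliari, E. & Barra, A. (2019) Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. *Neural Networks* **112**:24-40.

van Hemmen, J.L., Ioffe, L.B., Kühn, R. & Vaas, M. (1990) Increasing the efficiency of a neural network through unlearning. *Physica A* **163**:386-392.

van Hemmen, J.L. & Klemmer, N. (1992) Unlearning and its relevance to REM sleep: decorrelating correlated data. In J.G. Taylor et al (eds.), *Neural Network Dynamics*, pp. 30-43. London: Springer.

Hopfield, J.J., Feinstein, D.I. & Palmer, R.G. (1983) "Unlearning" has a stabilizing effect in collective memories. *Nature* **304**:158-159.

Nokura, K. (1996) Unlearning in the paramagnetic phase of neural network models. *J. Phys. A* **29**:3871.

Plakhov, A.Yu. & Semenov, S.A. (1994) Neural networks: iterative unlearning algorithm converging to the projector rule matrix. *J. Phys. I France* **4**:253-260.

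Semenov, S.A. & Shuvalova, I.B. (1996) Some results on convergent unlearning algorithm. In *Advances in Neural Information Processing Systems 8*. MIT Press.

Serricchio, L., Bocchi, D., Chilin, C., Marino, R., Negri, M., Cammarota, C. & Ricci-Tersenghi, F. (2024) Daydreaming Hopfield networks and their surprising effectiveness on correlated data. arXiv:2405.08777.

Takeuchi, S., Takahashi, T. & Kabashima, Y. (2026) Analysis of the Hopfield model incorporating the effects of unlearning. arXiv:2602.08428.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.
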